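\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Asymptotically Optimal Binary Freshness\\ in Degree-Limited Uniform Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the average binary freshness of gossip networks in which each of $n$ end-nodes has at most $d$ neighbors, $3\le d\le n-1$. Updates are Poisson, the source and each end-node have rate budget $\lambda$, and the source information changes at rate $\rho\lambda$. For uniform gossip, where every transmitter splits its rate equally, we determine the largest freshness over all topologies up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $d$ and $\rho$. For fixed $d$ and $\rho$, it decays as $n^{-\rho d/(d-2)}$, $(\log n)/n$ or $1/n$ according as $\rho$ is below, at or above $1-2/d$, and we give the leading constants. Next, we allow arbitrary gossip rates within the same budgets, keeping the source uniform. We show that this gains at most an absolute constant factor, and gains nothing asymptotically for fixed $d$ and fixed $\rho>1-2/d$. Finally, for fixed $\rho<1$, we show in both settings that a constant fraction of the freshness of the fully connected network is attainable if and only if $d=\Omega(\log n)$.
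\end{abstract}

\section{Introduction}
Many networks exist to keep their nodes informed about a changing source. Age of information \cite{Kaul} measures the time since the information at a node was generated. Binary freshness \cite{Cho} records whether that information is still current, which is the relevant question when an outdated copy has no value.

Bastopcu, Buyukates and Ulukus \cite{BBU} studied binary freshness in the gossip model of Yates \cite{Yates}. They derived a recursion over subsets of nodes and evaluated it on symmetric topologies. With $\rho$ the ratio of the source change rate to the transmission rate, they found $(\rho^{-1}+\rho^{-2})/n$ for the ring. For the fully connected network, they found the orders $n^{-\rho}$, $(\log n)/n$ and $1/n$ for $\rho<1$, $\rho=1$ and $\rho>1$. These networks have degrees $2$ and $n-1$.

The goal of this paper is to find the best freshness at every degree in between. The relation between connectivity and timeliness is raised as an open problem in \cite{Survey}. It has been studied for age and version age in \cite{SU,Mar,MM}, where bounded degree already suffices to match the fully connected network in order. Reference \cite{MM} identifies the age with a first passage time, and \cite{HA} computes binary freshness in disconnected, fully connected and clustered networks by a renewal argument. We use both viewpoints. Two lines of work in probability are closest to ours. Reference \cite{BHH} finds the limit law of first passage times on random graphs with a fixed degree distribution, including the time scale $\frac{d}{d-2}\log n$ of the regular case. It does not address whether other graphs do better. References \cite{KN,WBS} bound an epidemic on a given graph by message passing equations, one per link. Our main contribution is a pair of upper bounds that depend on the topology only through its maximum degree.

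In this work, we first bound the freshness of uniform gossip on every graph of maximum degree $d$, with the sharp leading constant (Theorem~\ref{thm:upper}). Then, for a uniform source, we show that optimizing the gossip rates, even with one-way links, gains at most an absolute constant factor (Theorem~\ref{thm:rates}). Next, we show that random graphs attain the first bound at every degree (Theorem~\ref{thm:lower}). Finally, we evaluate the optimum $F^*$ of uniform gossip (Theorem~\ref{thm:eval}). For fixed $d\ge3$ and $\rho$, with $\alpha=1-2/d$ and an explicit constant $c(d,\rho)$,
\begin{align}\label{summary}
F^*\sim\begin{cases}
c(d,\rho)\,n^{-\rho/\alpha}, & \rho<\alpha,\\
\alpha^{-2}(\log n)/n, & \rho=\alpha,\\
\left(\frac1\rho+\frac1{\rho(\rho-\alpha)}\right)n^{-1}, & \rho>\alpha.
\end{cases}
\end{align}
The ring and fully connected laws of \cite{BBU} are the endpoints $\alpha=0$ and $\alpha=1$ of this formula.

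\section{Freshness in Arbitrarily Connected Networks}\label{sec:upper}
There are a source, labeled $0$, and a set $\mathcal N$ of $n$ end-nodes. We choose the time unit so that $\lambda=1$. The source information changes at rate $\rho$, and $u\in\mathcal N\cup\{0\}$ updates $v\in\mathcal N\setminus\{u\}$ at rate $\lambda_{uv}$, where $\sum_v\lambda_{uv}\le1$. These events form independent Poisson processes. A node is fresh if it holds the current version, and it becomes fresh when the source or a fresh node updates it. Let $\bar F$ be the steady-state probability that a uniformly chosen end-node is fresh.

A \emph{link} is an ordered pair with positive rate. Two end-nodes are \emph{neighbors} if a link joins them in either direction. The source is \emph{uniform} if $\lambda_{0v}=1/n$ for all $v$. In \emph{uniform gossip}, the model of \cite{BBU}, the source is uniform and each end-node splits rate $1$ equally among its neighbors in an undirected graph. Let $F^*$ be the maximum of $\bar F$ under uniform gossip over all graphs of maximum degree at most $d$. Every such network satisfies
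\begin{align}\label{pair}
\lambda_{uv}+\lambda_{vu}\ge 2/d\qquad\text{for all neighbors }u,v.
\end{align}
Unless stated otherwise, $3\le d\le n-1$, and $d$ may depend on $n$. We write
\[
\alpha=1-2/d\in[1/3,1),\qquad T=\alpha^{-1}\log n.
\]
The letter $C$ denotes absolute constants, $C_K$ may depend on $K$, and $o(1)$ refers to $n\to\infty$.

Let $S_t$ be the set of fresh nodes $t$ time units after a source change, if no further change occurs. Thus $S_0=\emptyset$. Put $x(t)=\E|S_t|/n$. In steady state, the time since the last change is exponential and independent of the transmissions, so
\begin{align}\label{laplace}
\bar F=\int_0^\infty\rho e^{-\rho t}x(t)\,dt.
\end{align}
By memorylessness, we may give each link $e$ an independent exponential delay of rate $\lambda_e$. Then $S_t$ is the set of nodes reached from the source by a path of total delay at most $t$.

\subsection{The Benchmark}
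Let $(N_t,R_t)$ start at $(0,0)$, jump by $(1,\alpha)$ at rate $R_t$, and jump by $(1,1)$ at rate $1$. Then $\E R_t=(e^{\alpha t}-1)/\alpha$ and
\[
m(t)=\E N_t=t+\frac{e^{\alpha t}-1-\alpha t}{\alpha^2},
\]
which is within absolute constant factors of $\min(t,1)e^{\alpha t}$.

The jumps of the second kind occur at Poisson times $t_i$. Each adds to $R$ an independent copy of the Yule process $R^\circ$ that starts at $1$ and jumps by $\alpha$ at rate $R^\circ$. The martingale $e^{-\alpha t}R_t^\circ$ converges to a gamma variable $U$ of shape $1/\alpha$ and mean $1$, and $\E(U-e^{-\alpha t}R^\circ_t)^2=\alpha e^{-\alpha t}$. With $U_i$ the limits of the copies, summing over $i$ gives
\begin{align}\label{V}
V=\alpha\sum_i e^{-\alpha t_i}U_i,\qquad \E\left|\alpha e^{-\alpha t}R_t-V\right|\le 3e^{-\alpha t/2}.
\end{align}
Here $\E V=1$ and $\E U^2,\E V^2\le2$. Define
\begin{align}
H(w)&=1-\E e^{-wU}=1-(1+\alpha w)^{-1/\alpha}, & G(y)&=\E H(yV),\nonumber\\
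\xi(t)&=G\big(m(t)/n\big), & \Phi&=\int_0^\infty\rho e^{-\rho t}\xi(t)\,dt.\label{Phi}
\end{align}
Both $H$ and $G$ are increasing and $1$-Lipschitz, and $y-2y^2\le G(y)\le y$. Since $V\ge e^{-t_1}U_1/3$, we have $G(y)\to1$ as $y\to\infty$, uniformly in $d$. Consequently, uniformly in $d$:
\begin{itemize}
\item[(a)] For $t\le T-K$, $\xi(t)=(1-O(e^{-K/3}))\,m(t)/n$.
\item[(b)] For $|t-T|\le K$ and large $n$, $\xi(t)\ge1/C_K$.
\item[(c)] $\xi(T+K)\to1$ as $K\to\infty$, uniformly in $n$.
\end{itemize}

\subsection{The Upper Bound}
Theorem~\ref{thm:upper} covers uniform gossip on every graph of maximum degree at most $d$. It also allows the source to divide its rate arbitrarily.

\begin{theorem}\label{thm:upper}
There is a sequence $\epsilon_n\to0$, independent of $d$, such that every network satisfying \eqref{pair} has $x(t)\le(1+\epsilon_n)\xi(t)$ for all $t\ge0$. Hence $\bar F\le(1+\epsilon_n)\Phi$ for all $\rho>0$.
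\end{theorem}

The proof conditions on the early fresh set and then uses the next lemma. Its first step is the message passing bound of \cite{KN,WBS}, which we prove for completeness. Write $r(A)=\sum_{u\in A,\,v\in\mathcal N\setminus A}\lambda_{uv}$.

\begin{lemma}\label{lem:scalar}
Assume \eqref{pair}, start from $S_0=A$, and put $c=r(A)+4$. There is a continuously differentiable function $Y\ge0$ such that
\begin{align}
\E|S_t|/n&\le |A|/n+1-e^{-Y(t)},\label{Y1}\\
Y'(t)&\le1-e^{-\alpha Y(t)}+c(1+t)/n,\label{Y2}\\
Y(t)&\le\frac{ce^{\alpha t}}{\alpha n}\left(1+C(1+t)e^{-t/100}\right).\label{Y3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Call a link into $\mathcal N\setminus A$ an \emph{entry} link if it starts in $A\cup\{0\}$, and an \emph{inner} link otherwise. The entry links have total rate at most $c-3$. A \emph{route} $\gamma$ is a walk made of one entry link followed by zero or more inner links, in which no link is immediately followed by its reverse. Let $f_\gamma$ be the distribution function of a sum of independent exponentials with the rates along $\gamma$. The routes with $k$ links have total density at most $ct^{k-1}/(k-1)!$, so sums over routes can be differentiated termwise.

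\emph{Step 1: proof of \eqref{Y1}.} Arrange the routes ending with a link $e$ into a tree by merging common final segments. Give each tree edge an independent exponential delay with the rate of its link. Let $\theta_e(t)$ be the probability that all these routes have delay greater than $t$. For an entry link, $\theta_e(t)=e^{-\lambda_et}$. For an inner link $e=(u,v)$, independence of the subtrees gives
\begin{align}\label{message}
\theta_e(t)=e^{-\lambda_et}+\int_0^t\lambda_ee^{-\lambda_e(t-s)}\prod_{e'\text{ into }u,\ e'\ne(v,u)}\theta_{e'}(s)\,ds.
\end{align}
We use Harris' inequality \cite{Harris}: increasing events of independent random variables are positively correlated. It gives
\begin{align}\label{product}
\theta_e\ge\prod_{\gamma\text{ ending with }e}(1-f_\gamma).
\end{align}

In the actual network, for $v\in W\subseteq\mathcal N\setminus A$, let $\tau_v^W$ be the least delay of a path that begins with an entry link, stays in $W$ and ends at $v$. We claim that $\Prob(\tau_v^W>t)\ge\prod_e\theta_e(t)$, where $e$ ranges over the links into $v$ that are entry links or start in $W$. The event is an intersection of increasing events, one for each such $e$. For an entry link, this event has probability $\theta_e(t)$. For an inner link $e=(u,v)$, it says that $\tau_u^{W\setminus\{v\}}$ plus the delay of $e$ exceeds $t$. By induction on $|W|$ and \eqref{message}, this has probability at least $\theta_e(t)$. Harris' inequality proves the claim.

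Put $y_e=-\log\theta_e$, with $y_e=0$ for absent links. Let $Y_v=\sum_{e\text{ into }v}y_e$ for $v\notin A$, let $Y_v=0$ on $A$, and let $Y=\frac1n\sum_vY_v$. The claim gives $\Prob(v\in S_t)\le1-e^{-Y_v(t)}$ for $v\notin A$. Jensen's inequality yields \eqref{Y1}.

\emph{Step 2: proof of \eqref{Y2}.} Let $\phi(z)=1-e^{-z}$. Differentiating \eqref{message} gives $y_{uv}'=\lambda_{uv}\phi(Y_u-y_{uv}-y_{vu})$ on inner links. The entry links contribute at most $ct$ to $nY$. Summing over inner links and using the rate budget and \eqref{pair},
\begin{align*}
\sum\lambda_{uv}(Y_u-y_{uv}-y_{vu})&\le nY-\sum(\lambda_{uv}+\lambda_{vu})y_{uv}\\
&\le nY-\tfrac2d(nY-ct)\le\alpha nY+ct.
\end{align*}
The weights $\lambda_{uv}/n$ sum to at most $1$, and $\phi$ is concave and increasing with $\phi(0)=0$. Hence $Y'\le c/n+\phi(\alpha Y+ct/n)$, which implies \eqref{Y2}.

\emph{Step 3: proof of \eqref{Y3}.} Let $\lambda_\gamma$ be the rate of the last link of $\gamma$, and let $\gamma^-$ be $\gamma$ without that link. With $f_\emptyset=1$,
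\begin{align}\label{route}
f_\gamma'=\lambda_\gamma(f_{\gamma^-}-f_\gamma).
\end{align}
If $\gamma$ ends with $(u,v)$ and $u\ne0$, the total rate of its one-link extensions, minus $\lambda_\gamma$, is at most $1-\lambda_{vu}-\lambda_{uv}\le\alpha$. If $u=0$, this difference is at most $1$, and such routes have $\sum f_\gamma(t)\le t$. Thus $P=\sum_\gamma f_\gamma$ satisfies $P'\le c-3+\alpha P+t$ and $P(0)=0$. Since $1/\alpha\le3$, we get $P(t)\le ce^{\alpha t}/\alpha$.

Put $\kappa=(\alpha-0.01)/2$ and $\eta=2\kappa+\kappa^2$, so that $\eta\ge\alpha+0.01$. As $\lambda_e\le1$, we have $(\frac{\lambda_e}{\lambda_e+\kappa})^2\le\frac{\lambda_e}{\lambda_e+\eta}$. The Chernoff bound $f_\gamma(t)\le e^{\kappa t}\prod_{e\in\gamma}\frac{\lambda_e}{\lambda_e+\kappa}$ now gives
\[
\sum_\gamma f_\gamma(t)^2\le e^{2\kappa t}\sum_\gamma\prod_{e\in\gamma}\frac{\lambda_e}{\lambda_e+\eta}
=e^{2\kappa t}\int_0^\infty\eta e^{-\eta s}P(s)\,ds\le Cc\,e^{(\alpha-0.01)t}.
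\]
Finally, $1-f_\gamma(t)\ge e^{-t}$, so $-\log(1-f_\gamma)\le f_\gamma+(1+t)f_\gamma^2$. Together with \eqref{product}, this proves \eqref{Y3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Gossip adds nodes to $S_t$ at rate $r(S_t)$. Adding $v$ through $(u,v)$ raises $r$ by at most $1-\lambda_{vu}-\lambda_{uv}\le\alpha$. The source adds nodes at rate at most $1$, each raising $r$ by at most $1$. Hence we can couple the processes so that $|S_t|\le N_t$ and $r(S_t)\le R_t$. In particular, $x\le\min(1,m/n)$. By (a)--(c), it suffices to show that $x(t)\le\xi(t)+o(1)$ uniformly on $|t-T|\le K$, for each fixed $K$.

Fix $L$, condition on the history up to time $L$, and apply Lemma~\ref{lem:scalar} with $A=S_L$. Then $c\le R_L+4$. The flow of $y'=1-e^{-\alpha y}$ is
\[
\Psi_s(y)=\alpha^{-1}\log\left(1+e^{\alpha s}(e^{\alpha y}-1)\right),\qquad 0\le\partial_y\Psi_s\le e^{\alpha s}.
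\]
Differentiating $\Psi_{t-L-s}(Y(s))$ over $L\le s\le t-L$ and using \eqref{Y2},
\[
Y(t-L)\le\Psi_{t-2L}(Y(L))+C_Kc(1+L)e^{-2\alpha L}.
\]
The last term has mean at most $C_K(1+L)e^{-\alpha L}$. Moreover,
\[
1-e^{-\Psi_{t-2L}(Y(L))}=H(w),\qquad w=e^{\alpha(t-2L)}\big(e^{\alpha Y(L)}-1\big)/\alpha.
\]
The event $R_L\le\sqrt n$ has probability $1-o(1)$. On it, \eqref{Y3} gives $Y(L)=o(1)$ and
\[
w\le\frac{e^{\alpha t}}{\alpha^2n}\cdot\alpha e^{-\alpha L}(R_L+4)\left(1+C(1+L)e^{-L/100}+o(1)\right).
\]
The first factor is $m(t)/n+o(1)$ and is at most $C_K$. By \eqref{V}, \eqref{Y1} and the Lipschitz property of $H$,
\[
x(t)\le\E H\big(Vm(t)/n\big)+C_K(1+L)e^{-L/100}+o(1).
\]
All errors are uniform in $d$ and in the network. Let $n\to\infty$ and then $L\to\infty$. The bound on $\bar F$ follows from \eqref{laplace}.
\end{IEEEproof}

\section{Freshness with Arbitrary Gossip Rates}
With unequal rates, \eqref{pair} may fail, and adding a node may raise $r(S_t)$ by more than $\alpha$. Theorem~\ref{thm:rates} shows that, with a uniform source, this does not improve the order of the freshness.

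\begin{theorem}\label{thm:rates}
Suppose that the source is uniform and each end-node has at most $d$ neighbors. For all gossip rates with $\sum_v\lambda_{uv}\le1$, all $n$ and all $\rho>0$, we have $\bar F\le C\Phi$. If $\rho>\alpha$, then also
\begin{align}\label{exact}
\bar F\le\frac1n\left(\frac1\rho+\frac1{\rho(\rho-\alpha)}\right).
\end{align}
\end{theorem}

The proof attaches a storage function, in the sense of dissipative systems \cite{Willems}, to each pair of neighbors. Fix a real $\delta>2$ and rates $\lambda_1,\lambda_2\ge0$ with $\sigma=\lambda_1+\lambda_2>0$. Put
\begin{gather*}
a=1-\frac2\delta,\qquad q=\frac1{\delta-1},\qquad p=1+q,\qquad \ell_i=\frac{\lambda_i}\sigma,\\
b=a+\sigma,\qquad c=\frac{\delta\sigma}2,\qquad k=\frac1{\delta c},\qquad \psi=p(a+k)b^q.
\end{gather*}
For $X_1,X_2\ge0$, let $Z=\ell_1X_1+\ell_2X_2$ and
\[
Q(X_1,X_2)=\frac\sigma p\left[\psi Z^p+c^{q-1}\left(\ell_1X_1^p+\ell_2X_2^p-Z^p\right)\right].
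\]

\begin{lemma}\label{lem:edge}
We have $pbQ\ge(\delta/2)^q(\sigma Z)^p$. Moreover, for all $\pi_1,\pi_2\ge\sigma Z$,
\begin{align}\label{edge}
\sum_{i=1}^2(\pi_i-\sigma Z)\,\partial_iQ-paQ+\lambda_1X_1\pi_2^q+\lambda_2X_2\pi_1^q
\le\sum_{i=1}^2\left(a\lambda_i+\frac2{\delta^2}\right)\pi_i^p.
\end{align}
\end{lemma}

\begin{IEEEproof}
The weighted AM--GM inequality gives
\[
p(a+k)=\frac{\delta-2+1/c}{\delta-1}\ge c^{-q},\qquad b=\frac{\delta-2+2c}{\delta}\ge c^{2/\delta}.
\]
Since $p/\delta=q$, it follows that
\begin{align}\label{amgm}
\psi b=p(a+k)b^p\ge c^q.
\end{align}
The second term of $Q$ is nonnegative by convexity, so \eqref{amgm} proves the first claim.

For \eqref{edge}, homogeneity and continuity let us take $Z=1$. Put $h=\ell_1(X_1-1)=-\ell_2(X_2-1)$. Since $X_i^q-1\le q(X_i-1)$ and $\pi_i\ge\sigma$,
\[
\frac1\sigma\Big[\sum_i(\pi_i-\sigma)\partial_iQ-paQ\Big]\le\psi(\ell_1\pi_1+\ell_2\pi_2-b)+qc^{q-1}h(\pi_1-\pi_2).
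\]
Concavity also gives $\pi_i^q\le(1-q)c^q+qc^{q-1}\pi_i$, so
\[
\ell_1X_1\pi_2^q+\ell_2X_2\pi_1^q\le(1-q)c^q+qc^{q-1}\left[\ell_1\pi_2+\ell_2\pi_1-h(\pi_1-\pi_2)\right].
\]
The terms in $h$ cancel. The left side of \eqref{edge}, divided by $\sigma$, is therefore at most $M+(1-q)c^q$, where
\[
M=\psi(\ell_1\pi_1+\ell_2\pi_2-b)+qc^{q-1}(\ell_1\pi_2+\ell_2\pi_1).
\]
The right side, divided by $\sigma$, equals
\[
(a+k)(\ell_1\pi_1^p+\ell_2\pi_2^p)+k(\ell_1\pi_2^p+\ell_2\pi_1^p).
\]
Bound $\pi_i^p$ below by its tangent at $b$ in the first group and at $c$ in the second. The result is $M+(a+k)b^p+(1/\delta-q)c^q$. By \eqref{amgm}, $(a+k)b^p\ge(1-1/\delta)c^q$, which proves \eqref{edge}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rates}]
Use the routes of Lemma~\ref{lem:scalar} with $A=\emptyset$. Their definition and \eqref{route} do not require \eqref{pair}. Let $P_{uv}$ be the sum of $f_\gamma$ over routes ending with $(u,v)$. Put $\pi_v=t/n+\sum_{u\in\mathcal N}P_{uv}^{\,+}$, where $P_{uv}^{\,+}\ge P_{uv}$ is obtained by replacing the density of the source link of each route by its upper bound $1/n$. Let $P=\sum_v\pi_v$. The union bound gives $nx\le P$. Equation \eqref{route} is unchanged for routes with at least two links, and summing it gives
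\[
(P_{uv}^{\,+})'=\lambda_{uv}\big(\pi_u-P_{uv}^{\,+}-P_{vu}^{\,+}\big),\qquad \pi_u\ge P_{uv}^{\,+}+P_{vu}^{\,+}.
\]
The inequality holds because $P_{uv}^{\,+}$ is nondecreasing, and vanishes if $\lambda_{uv}=0$.

For each pair of neighbors $\{u,v\}$, take $(\lambda_1,\lambda_2)=(\lambda_{uv},\lambda_{vu})$, $(\pi_1,\pi_2)=(\pi_u,\pi_v)$, and
\[
X_i(t)=\int_0^t\big(\pi_i-P_{uv}^{\,+}-P_{vu}^{\,+}\big)\,ds.
\]
Then $\lambda_1X_1=P_{uv}^{\,+}$, $\lambda_2X_2=P_{vu}^{\,+}$, and $X_i'=\pi_i-\sigma Z\ge0$.

Take $\delta=d$, and let $\mathcal Q(t)$ be the sum of $Q$ over all pairs of neighbors. On summing \eqref{edge}, the coefficient of $\pi_v^p$ on the right is at most $\alpha+2/d=1$. Hence
\[
\mathcal Q'-p\alpha\mathcal Q\le\sum_v\left[\pi_v^p-(\pi_v-t/n)\pi_v^q\right]=\frac tn\sum_v\pi_v^q\le t(P/n)^q.
\]
There are at most $nd/2$ pairs, each has $b\le3$, and their values of $\sigma Z$ sum to $P-t$. The first claim of Lemma~\ref{lem:edge} and convexity give $(P-t)^p\le3pn^q\mathcal Q$. Thus $W=n^qe^{-p\alpha t}\mathcal Q$ satisfies
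\[
e^{-\alpha t}P\le C(1+W),\qquad W'\le te^{-\alpha t}(e^{-\alpha t}P)^q\le Cte^{-\alpha t}(1+W).
\]
Since $W(0)=0$, Gronwall's inequality gives $W\le C$, so $P\le Ce^{\alpha t}$. Summing by route length also gives $P\le e^t-1$. Hence $P\le Cm$ and $x\le\min(1,Cm/n)\le C\xi$. This proves $\bar F\le C\Phi$.

Now let $\rho>\alpha$ and write $\hat f=\int_0^\infty\rho e^{-\rho t}f(t)\,dt$. The transforms of the functions above are finite, and $\rho\hat X_i=\hat\pi_i-\sigma\hat Z$. Put $\delta=d\rho+2$ and $\nu=d/\delta<1$, so that $a=\rho\nu$. Apply \eqref{edge} with this $\delta$, with rates $\nu\lambda_i$, at the point $(\hat X_i/\nu,\hat\pi_i)$. Its first two terms become $a\sum_i(\hat X_i/\nu)\partial_iQ-paQ$, which is zero because $Q$ is homogeneous of degree $p$. Summing over pairs,
\[
\sum_v\Big(\hat\pi_v-\frac1{n\rho}\Big)\hat\pi_v^q\le\Big(a\nu+\frac{2d}{\delta^2}\Big)\sum_v\hat\pi_v^p=\nu\sum_v\hat\pi_v^p.
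\]
Chebyshev's sum inequality gives $\sum_v\hat\pi_v^p\ge\frac1n\sum_v\hat\pi_v\sum_v\hat\pi_v^q$. Therefore $\bar F\le\frac1n\sum_v\hat\pi_v\le\frac1{n\rho(1-\nu)}$, which is \eqref{exact}.
\end{IEEEproof}

\section{Freshness in Random Gossip Networks}
We now show that $\Phi$ is attained. We use the standard method of a branching phase followed by a deterministic phase \cite{BR}. For fixed $d$, the analogous passage time law is known from \cite{BHH}. We need estimates that include the source and are uniform in $d$ and $t$.

\begin{theorem}\label{thm:lower}
Uniformly over $3\le d\le n-1$ and $\rho>0$, the optimal freshness of uniform gossip satisfies $F^*=(1+o(1))\Phi$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, we construct a random graph whose mean value of $x(t)$ is at least $(1-o(1))\xi(t)$ for all $t$. By (c) and monotonicity, it suffices to treat $t\le T+K$ for each fixed $K$.

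\emph{Reductions.} We may assume $d\le d_0=2\lceil\log^2n\rceil$. Indeed, replacing a larger $d$ by $d_0$ changes $m(t)$ by a factor $1+o(1)$ for $t=O(\log n)$. It also changes $G$ by a uniform factor $1+o(1)$, by the bounds following \eqref{Phi} and the convergence in law of $U$ and $V$ as $\alpha\to1$. We may also assume that $nd$ is even. Otherwise we isolate one node. This discards each source update with probability $1/n$, and the total cost is a factor $(1-1/n)^2$ at worst.

Give each node $d$ half-edges and pair all half-edges uniformly at random. We first let each half-edge of this multigraph transmit at rate $1/d$. Reveal an edge only when a fresh node first transmits on it. Let $k_t$ be the number of fresh nodes, and $dr_t$ the number of unrevealed half-edges at fresh nodes, so $r_t\le k_t$.

Edges are revealed at rate $r$. With probability
\[
\frac{dr-1}{d(n-k)+dr-1}\le\frac kn,
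\]
the partner is at a fresh node and $(k,r)$ changes by $(0,\alpha-1)$. Otherwise it changes by $(1,\alpha)$. The source changes it by $(1,1)$ at rate $1-k/n$.

\emph{Early times.} Couple so that $k_t\le N_t$ and $r_t\le R_t$. Since $\alpha N_t\le R_t\le N_t$ and $\E(R_t^\circ)^2\le2e^{2\alpha t}$,
\[
\E[(r_t+1)k_t]/n\le2\,\E N_t^2/n\le D(t):=Cm(t)e^{\alpha t}/n.
\]
The transition rates give $(\E r_t)'\ge\alpha\E r_t+1-D(t)$ and $(\E k_t)'\ge\E r_t+1-D(t)$. Integrating,
\begin{align}\label{early}
\E(R_t-r_t)+\E(N_t-k_t)\le Cm(t)e^{\alpha t}/n.
\end{align}
Thus $\E k_t/n\ge(1-Ce^{-K/3})\xi(t)$ for $t\le T-K$.

\emph{The window $|t-T|\le K$.} Fix $L>K$ and restart at $t_0=T-L$. Put $g=1-k/n$ and $y=r/n$, with values $g_0,y_0$ at $t_0$. By \eqref{V} and \eqref{early},
\begin{align}\label{start}
\E\left|\alpha e^{\alpha L}y_0-V\right|\le Ce^{-\alpha L}+o(1),\qquad \Prob(g_0<1/2)\le Ce^{-\alpha L}.
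\end{align}
The chain $(g,y)$ has jumps of size $O(1/n)$ at total rate $O(n)$. Up to $O(1/n)$, its drift is
\[
g'=-\frac{gy}{g+y},\qquad (g+y)'=-(1-\alpha)y.
\]
This field is Lipschitz, uniformly in $d$, where $g+y$ is bounded away from zero. If $g_0\ge1/2$, the solution has $g+y\ge e^{-s}/2$ after time $s$. Under these conditions, the fluid limit theorem \cite{Kurtz} states that on bounded time intervals the chain stays within $o(1)$ of the solution with probability $1-o(1)$.

Along the solution, $z=y/(g+y)$ satisfies $z'=\alpha z(1-z)$, and $g'=-zg$. Since $z_0\ge y_0$,
\[
1-g(s)=1-g_0\left(1+z_0(e^{\alpha s}-1)\right)^{-1/\alpha}\ge H\big(y_0(e^{\alpha s}-1)/\alpha\big).
\]
At $s=t-t_0$, by \eqref{start}, the argument of $H$ differs from $Vm(t)/n$ by at most $C_Ke^{-\alpha L}+o(1)$ in mean absolute value. Letting $n\to\infty$ and then $L\to\infty$ gives $\E k_t/n\ge\xi(t)-o(1)$. By (b), the relative error also vanishes. Since $K$ is arbitrary, the required bound holds for the multigraph.

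\emph{Passing to a simple graph.} Delete loops, merge parallel edges, and use uniform gossip. Degrees are at most $d$, and each remaining link has rate at least $1/d$. Couple the delays so that no link between end-nodes joined by a single edge becomes slower. A fresh node can then be lost only if its fastest path used a parallel edge.

Let $\chi$ be the fraction of half-edges in parallel edges, so $\E\chi\le Cd/n$. For any pairing, each directed edge has $d-1$ non-backtracking predecessors and $d-1$ successors. Hence the routes ending with a given directed edge have total density at most $\E R_s/(nd)$ at time $s$. The extensions of a route, including itself, contribute at most $Ce^{\alpha(t-s)}$ in the remaining time. By the union bound, the expected number of lost nodes is at most
\[
C\,\E\chi\int_0^te^{\alpha(t-s)}\,\E R_s\,ds\le\frac{Cd(1+t)}n\,m(t).
\]
This is $o(n\xi(t))$ for $d\le d_0$ and $t\le T+K$.

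By \eqref{laplace}, the mean freshness of the simple graph is at least $(1-o(1))\Phi$. Some realization attains the mean.
\end{IEEEproof}

Every realization also obeys Theorem~\ref{thm:upper}. Hence this random graph has $\bar F/\Phi\to1$ in probability.

\section{Sample Freshness Evaluations}
In Theorem~\ref{thm:eval}, we evaluate the optimum. We then compare it with the ring and the fully connected network.

\begin{theorem}\label{thm:eval}
Fix $\rho>0$, let $d\ge3$ be constant or tend to infinity, and put $\beta=\rho/\alpha=\rho d/(d-2)$. Then
\[
F^*\sim\Phi\sim\begin{cases}
\Gamma(1-\beta)\,\E[U^\beta]\,\E[V^\beta]\,(\alpha^2n)^{-\beta}, & \lim\beta<1,\\[3pt]
\frac1{\alpha^2n}\int_0^{\log n}e^{(1-\beta)s}\,ds, & \lim\beta=1,\\[3pt]
\frac1n\left(\frac1\rho+\frac1{\rho(\rho-\alpha)}\right), & \lim\beta>1.
\end{cases}
\]
In the first case, $\E U^\beta=\alpha^\beta\,\Gamma(1/\alpha+\beta)/\Gamma(1/\alpha)$ and $\E V^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-\E e^{-wV})w^{-1-\beta}dw$, where
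\begin{align}\label{VL}
\E e^{-wV}=\exp\Big(-\int_0^\infty H(\alpha we^{-\alpha t})\,dt\Big).
\end{align}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:lower} gives $F^*\sim\Phi$. Formula \eqref{VL} is the Laplace transform of the Poisson sum in \eqref{V}. If $\lim\beta>1$, the bound $0\le m-n\xi\le\min(m,2m^2/n)$ and dominated convergence give $n\Phi\sim\int_0^\infty\rho e^{-\rho t}m(t)\,dt$, which is the third case.

Otherwise, replace $m(t)$ by $e^{\alpha t}/\alpha^2$ in \eqref{Phi}. They differ by at most $C(1+t)$, so a change of variables gives
\[
\Phi=(\alpha^2n)^{-\beta}\int_{1/(\alpha^2n)}^\infty\beta y^{-1-\beta}G(y)\,dy+O(1/n).
\]
If $\lim\beta<1$, the lower limit can be replaced by $0$. The first case and the formula for $\E V^\beta$ then follow from $\int_0^\infty\beta y^{-1-\beta}(1-e^{-yw})\,dy=\Gamma(1-\beta)w^\beta$. If $\lim\beta=1$, the integral equals $\beta\int_{1/(\alpha^2n)}^1y^{-\beta}dy+O(1)$, and its main term diverges. Substituting $y=e^s/(\alpha^2n)$ gives the second case.
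\end{IEEEproof}

\subsection{Ring and Bounded-Degree Networks}
For constant $d$, Theorem~\ref{thm:eval} is \eqref{summary}. When $\rho>\alpha$, it matches \eqref{exact}, so uniform gossip is asymptotically optimal among all gossip rates with a uniform source.

The proof of \eqref{exact} also applies to $d=2$, where $\alpha=0$. The transforms are finite there because at most $2n$ routes have each length. Thus the asymptotic ring value $(\rho^{-1}+\rho^{-2})/n$ of \cite{BBU} is an upper bound, at every $n$, for all networks of degree at most two with a uniform source.

For example, let $\rho=1/2$. The optimum is asymptotic to $6/n$ for $d=2$, to $14/n$ for $d=3$, and to $4(\log n)/n$ for $d=4$. For $d=6$, it has order $n^{-3/4}$.

\subsection{Fully Connected Networks}
Fix $\rho<1$. In the fully connected network, the number of fresh nodes moves from $j$ to $j+1$ at rate $c_j=(n-j)(\frac1n+\frac j{n-1})$. Its freshness is therefore
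\[
F_{\rm FC}=\frac1n\sum_{k=1}^n\prod_{j=0}^{k-1}\frac{c_j}{c_j+\rho}.
\]
Since $1/c_j=(1+O(1/n))(\frac1{j+1}+\frac1{n-j})$, the product is always $O(k^{-\rho})$. It is asymptotic to $\Gamma(1+\rho)k^{-\rho}(1-k/n)^\rho$ when $k/n$ stays in a compact subset of $(0,1)$. A beta integral then supplies the constant in the scaling law of \cite{BBU}:
\[
F_{\rm FC}\sim\Gamma(1+\rho)^2\,\Gamma(1-\rho)\,n^{-\rho}.
\]
As $d\to\infty$, both $U$ and $V$ converge in law to a unit exponential, by \eqref{VL}, and their second moments are bounded. Theorem~\ref{thm:eval} gives
\[
F^*/F_{\rm FC}\sim n^{-2\rho/(d-2)}\qquad(d\to\infty).
\]
For constant $d$, the ratio tends to zero. Hence uniform gossip retains a constant fraction of $F_{\rm FC}$ if and only if $d=\Omega(\log n)$. For $d\sim\kappa\log n$, the fraction is $e^{-2\rho/\kappa}$. By Theorem~\ref{thm:rates}, the same degree threshold holds for arbitrary gossip rates with a uniform source.

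\section{Conclusion}
We determined the best average binary freshness of uniform gossip under a maximum degree constraint, up to a factor $1+o(1)$. For fixed degree, the transition occurs at $\rho=1-2/d$, and below it the exponent is $\rho d/(d-2)$. With a uniform source, optimizing the gossip rates gains at most an absolute constant factor. We have not determined whether this factor tends to $1$ when $\rho\le1-2/d$. Another open direction is to optimize the source rates and the gossip rates together, which neither of our upper bounds covers.

\end{document}
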